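# How the Noise Spectrum Determines the Regret of High-Dimensional Online Regression from Noisy Copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online regression with the squared loss when the learner sees only noisy copies of each instance. The examples are bounded and fixed in advance. The noise is unknown, has mean zero, and has covariance dominated by a matrix $\Sigma$. The learner may request $m\ge1$ copies per round on average, and its predictors may have any norm. For linear, Gaussian and many dot-product kernels, we determine the minimax regret against the unit ball up to a kernel-dependent constant, for every $\Sigma$, once the dimension is at least a constant times $\sqrt T$, where $T$ is the number of rounds. The answer depends on the Frobenius norm of $\Sigma$ and on a partial sum of its eigenvalues, and it can be sublinear even when the trace of $\Sigma$ is much larger than $T$. For fixed $m$, the worst-case regret over all dimensions and all $\Sigma$ in the Schatten $p$-ball has order $T^{(2p-1)/(3p-1)}$ for $1\le p\le2$, and is linear for $p>2$. We also show that learners with bounded-norm predictors cannot avoid a dependence on the trace.

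## I. Introduction

A measurement with many coordinates can have a small error in each coordinate and still consist almost entirely of noise. Suppose we train on cheap measurements of this kind, can repeat a measurement when we wish, and are evaluated on clean inputs. Which property of the noise determines how fast we learn?

Cesa-Bianchi, Shalev-Shwartz and Shamir [1] introduced an online model for this situation. They showed that a constant expected number of copies per example gives $O(\sqrt T)$ regret. Their constants depend on the total noise energy, $\operatorname{tr}\Sigma$. For the squared loss the dependence is linear with linear predictors and exponential with the Gaussian kernel. Their lower bound concerns a single copy per example, and leaves open whether the trace is the right quantity.

We show that it is not. Let $K_n(\Sigma)$ be the sum of the $n$ largest eigenvalues of $\Sigma$, and define

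$$W_n=1+\frac{K_n(\Sigma)+\|\Sigma\|_F}{m},\qquad n_*=\min\{n\ge1:\ n^2W_n\ge T\}.\tag{1}$$

Our results concern the squared loss, a sequence of bounded examples fixed in advance, and an average budget of $m$ copies per round. They cover the kernels defined in Sec. II, and constants depend only on the kernel.

*Upper bound.* An efficient algorithm has regret $O(T/n_*)$ in every dimension. It needs no information about the noise beyond the eigenvalues of $\Sigma$.

*Lower bound.* If the dimension is at least a constant times $n_*$, every learner has regret $\Omega(T/n_*)$. This holds even for known Gaussian noise, arbitrary nonlinear predictors and adaptive requests for copies.

*Predictors of bounded norm.* A learner that keeps its predictors in a ball of constant radius has regret $\Omega(\min\{T,\sqrt{T\operatorname{tr}\Sigma/m}\})$.

For example, take instances of norm at most one in $\mathbb R^d$, with $\Sigma=I$ and $m$ constant. Sublinear regret is possible exactly when $T/\sqrt d\to\infty$. Predictors of bounded norm need $T/d\to\infty$.

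### Related Work

Our feature estimator is the random-degree estimator of [1], applied to averaged copies. The new part is its spectral analysis.

The closest precedent for our algorithm comes from differential privacy. Noise added to a linear predictor can be harmless in high dimension if the predictor is unconstrained [2], [3], [4]. Arora et al. [5] obtain essentially tight rates of this kind for smooth losses, and the $T^{2/3}$ term in Example 1 below is the analogue of their high-dimensional rate. In those works the algorithm evaluates its predictors on clean data. Here it must evaluate a noisy predictor on noisy data. This interaction produces the Frobenius term in (1) and calls for a different lower bound.

The Frobenius norm is known to govern the fluctuations of noisy inner products, for example in two-sample testing [6] and in noisy kernel matrices [7]. Kong and Valiant [8] show that, for isotropic covariates, about $\sqrt d$ samples suffice to estimate the error of the best linear predictor. These works do not bound the regret of a learner.

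High-dimensional regression with corrupted covariates has been studied under sparsity [9] and low rank [10]. The recent work [11] gives minimax rates for prediction from noisy covariates over spectral classes of latent covariances. We assume only that the clean examples are bounded, and we measure loss on the clean instances. To our knowledge, the dependence of the minimax regret on $\Sigma$ in the model of [1] has not been determined before.

## II. Framework and Notation

We consider kernels on the unit ball of $\mathbb R^d$ of the form

$$k(x,x')=\chi(\|x\|^2)\,\chi(\|x'\|^2)\,Q(\langle x,x'\rangle).$$

Here $\chi(a)=\sum_q\gamma_qa^q$ and $Q(a)=\sum_q\beta_qa^q$ have radius of convergence greater than one. We require $\beta_q\ge0$, $\beta_1>0$, $\chi>0$ on $[0,1]$, and $k(x,x)\le1$. Examples are the linear kernel, the kernels $((1+\langle x,x'\rangle)/2)^q$ and $e^{\langle x,x'\rangle-1}$, and the Gaussian kernel $e^{-\|x-x'\|^2/s^2}$ of any fixed width. A feature map is

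$$\Psi(x)=\chi(\|x\|^2)\bigoplus_{q\ge0}\sqrt{\beta_q}\,x^{\otimes q}\ \in\ \mathcal H=\bigoplus_{q\ge0}(\mathbb R^d)^{\otimes q}.$$

The letters $c,C$ denote positive constants that depend only on $\chi$ and $Q$.

The adversary fixes examples $(x_t,y_t)_{t\le T}$ in advance, with $\|x_t\|\le1$ and $|y_t|\le1$. In round $t$ the learner chooses a measurable function $f_t$, receives $y_t$, and may then call an oracle any number of times. Each call returns $x_t$ plus noise. Given the past, the noise vectors of a round are i.i.d., with mean zero and covariance $\preceq\Sigma$. Their law is unknown and may depend on all earlier rounds.

The learner has *budget* $m\ge1$ if it makes at most $mT$ calls in expectation against every such adversary. Its regret is

$$\mathbb E\sum_{t=1}^T(f_t(x_t)-y_t)^2-\min_{\|u\|\le1}\sum_{t=1}^T(\langle u,\Psi(x_t)\rangle-y_t)^2 .$$

For a positive compact operator $M$, let $K_n(M)$ be the sum of its $n$ largest eigenvalues, padded with zeros if needed. This is the Ky Fan norm. Expanding in an eigenbasis of $M$ gives Ky Fan's inequality

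$$\operatorname{tr}(GM)\le K_n(M)\qquad\text{if } 0\preceq G\preceq I,\ \operatorname{tr}G\le n.\tag{2}$$

Moments of random elements of $\mathcal H$ are understood weakly. Thus $\mathbb E[Z\otimes Z]\preceq M$ means that $\mathbb E\langle u,Z\rangle^2\le\langle u,Mu\rangle$ for all $u$. We never need $\mathbb E\|Z\|^2$ to be finite.

## III. Techniques

This section describes the main ideas informally. The proofs appear in Sec. VII.

### A. Gradient Descent without Projections

The usual analysis of online gradient descent [12] charges the learner for the squared norm of the gradient noise. We instead follow each noise vector through the later updates, and ask how much it changes later predictions.

With step size $\eta$, the total effect is described by an operator between $0$ and $I$ whose trace is at most $\eta T$. By (2), the learner pays only for the top $\eta T$ eigenvalues of the noise. The remaining noise accumulates in the predictor and makes its norm large. It matters only through its inner products with fresh noise, and the Frobenius norm controls these.

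### B. Passing to the Feature Space

Both $K_n$ and $\|\cdot\|_F$ are submultiplicative under tensor products. Averaging about $K_n(\Sigma)+\|\Sigma\|_F$ copies makes both norms bounded in the input space, and hence in $\mathcal H$. The trace may remain very large. We pay for the averaging by skipping rounds at random.

### C. Hiding a Subspace

The hardest part of the lower bound is the Frobenius term. Since $f_t$ is arbitrary, the learner effectively sees the clean test instance and can use it to reinterpret all its data.

We place the instances in a random subspace and give them a covariance with two distinct eigenvalues. The best prediction then depends on the component of the class mean in a direction orthogonal to the test instance. Finding the sign of this component amounts to finding the sign of the correlation between two very noisy vectors, however the learner allocates its calls.

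## IV. The Minimax Regret

### A. Algorithm

The first ingredient is an estimator of $\Psi(x_t)$.

**Lemma 1.** *There are constants $c_0,V_0\ge1$, depending only on the kernel, with the following property. For every $n$, there is a procedure that makes at most $c_0(1+K_n(\Sigma)+\|\Sigma\|_F)$ calls in expectation and returns $\tilde\Psi$ such that, given the past,*

$$\mathbb E\tilde\Psi=\Psi(x_t),\qquad\mathbb E[\tilde\Psi\otimes\tilde\Psi]\preceq M_t.\tag{3}$$

*The operator $M_t$ is deterministic and satisfies $K_n(M_t)\le V_0$ and $\|M_t\|_F\le V_0$.*

The estimate is a multiple of a tensor product of vectors in $\mathbb R^d$, with a constant expected number of factors. Inner products of estimates are therefore easy to compute, and the following algorithm runs in expected polynomial time.

> **Algorithm 1.** Unprojected Descent with Weight Decay
>
> Parameters: integer $n\ge1$, real $N\ge1$. Set $\eta=n/T$ and $w_1=0$.
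>
> For $t=1,\dots,T$:
> 1. Predict with $f_t=\langle w_t,\Psi(\cdot)\rangle$ and receive $y_t$.
> 2. With probability $1/N$, draw two independent estimates $\tilde\Psi_t,\tilde\Psi_t'$ and set $g_t=N(\langle w_t,\tilde\Psi_t\rangle-y_t)\tilde\Psi'_t$. Otherwise set $g_t=0$.
> 3. Set $w_{t+1}=(1-1/T)w_t-\eta g_t$.

**Lemma 2.** *Suppose the estimates satisfy (3) for deterministic operators with $K_n(M_t)\le U$ and $\|M_t\|_F\le V$, where $U\ge V\ge1$. If $8n^2NUV\le T$, then Algorithm 1 has regret at most $3T/n$.*

**Theorem 1.** *For all $d$, $T$, $\Sigma$ and $m\ge1$, there is a learner with budget $m$ and regret at most $CT/n_*$. For the linear kernel with $m=2$ and $\|\Sigma\|_F\le1$, this is achieved with at most two calls in every round.*

### B. A Matching Lower Bound

**Theorem 2.** *Let $\Sigma$ be any covariance matrix on $\mathbb R^d$, and suppose $d\ge Cn_*$. For every learner with budget $m$, there is a sequence of examples on which its regret under $\mathcal N(0,\Sigma)$ noise is at least $cT/n_*$.*

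Since $n_*\le\lceil\sqrt T\rceil$, the condition holds once $d$ is a large enough multiple of $\sqrt T$. The matrix $\Sigma$ may be singular. Under this condition the minimax regret has order $T/n_*$, or equivalently

$$\min\Big\{T,\ \min_{n\ge1}\Big(\frac Tn+nW_n\Big)\Big\}.$$

To see the equivalence, note that $T/n\ge T/n_*$ for $n\le n_*$, and $nW_n\ge T/n_*$ for $n\ge n_*$. If $n_*\ge2$, the choice $n=n_*-1$ gives at most $4T/n_*$.

In particular, the Gaussian kernel has the same minimax regret as the linear kernel, up to constants. Unknown, changing noise also costs no more than known Gaussian noise.

### C. Examples

**Example 1.** Let $\Sigma=\sigma^2I$ and $d\ge C\sqrt T$. Then $K_n(\Sigma)=n\sigma^2$ for $n\le n_*$, and $\|\Sigma\|_F=\sigma^2\sqrt d$. The minimax regret has order

$$\min\Big\{T,\ \sqrt T+\Big(\frac{\sigma^2}{m}\Big)^{1/3}T^{2/3}+\Big(\frac{\sigma^2\sqrt d}{m}\Big)^{1/2}\sqrt T\Big\}.$$

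For $\sigma=m=1$ and $d=T$ this is $T^{3/4}$.

**Example 2.** Fix $m$, and take the worst case over all $d$ and all $\Sigma$ with $\operatorname{tr}\Sigma^p\le1$. The minimax regret has order

$$T^{(2p-1)/(3p-1)}\quad\text{for }1\le p\le2,\qquad\qquad T\quad\text{for }p>2.$$

For $p\le2$ we have $K_n(\Sigma)\le n^{1-1/p}$ and $\|\Sigma\|_F\le1$, which gives the upper bound. It is attained by $n^{-1/p}$ times a projection of rank $n=\lceil T^{p/(3p-1)}\rceil$. For $p>2$, the matrix $d^{-1/p}I$ has $n_*=1$ when $d$ is large. So the exponent rises from $1/2$ to $3/5$ and then jumps to $1$.

## V. Are Large Predictors Necessary?

The algorithms of [1] project their iterates onto a ball, and Algorithm 1 does not. The next result shows that bounding the norm in $\mathcal H$ forces a dependence on the trace.

**Theorem 3.** *Let $B\ge1$. Suppose a learner with budget $m$ always uses $f_t=\langle w_t,\Psi(\cdot)\rangle$ with $\|w_t\|\le B$. Then, for every $d$ and $\Sigma$, its worst-case regret under $\mathcal N(0,\Sigma)$ noise is at least*

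$$\frac cB\min\Big\{T,\sqrt{T\operatorname{tr}\Sigma/m}\Big\}.$$

In the case $\sigma=m=1$, $d=T$ of Example 1, a learner with constant $B$ has linear regret, while the optimum is $T^{3/4}$.

## VI. Conclusions and Future Work

For the squared loss and an average budget of copies, two spectral quantities determine the cost of noise in high dimension. A Ky Fan norm measures the noise that reaches the predictions. The Frobenius norm measures the noise created when a noisy predictor is evaluated on a noisy instance.

Three questions remain open here. Our upper bound uses the linearity of the squared-loss gradient, and we do not treat other losses. It also uses the fact that the instances do not depend on past noise. Finally, apart from the case noted in Theorem 1, it spends many calls on a few rounds, so a strict cap in every round may lead to different rates.

## VII. Proofs

### A. Proof of Lemma 1

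Write $x=x_t$ and $\nu(M)=\max\{K_n(M),\|M\|_F\}$. On positive operators, $\nu$ is monotone and subadditive. It also satisfies $\nu(M\otimes M')\le\nu(M)\nu(M')$. For $K_n$, this holds because the $n$ largest products of eigenvalues can be chosen using only the top $n$ eigenvalues of each factor.

Fix $p>1$ such that $p^2$ is smaller than both radii of convergence. Let

$$L=\max\Big\{1,\Big\lceil\frac{K_n(\Sigma)+\|\Sigma\|_F}{p-1}\Big\rceil\Big\}.$$

An average $\bar x$ of $L$ fresh copies has mean $x$ and satisfies

$$\mathbb E[\bar x\bar x^\top]\preceq\Lambda:=xx^\top+\Sigma/L,\qquad\nu(\Lambda)\le p.$$

Draw $J,J'$ independently from the law $\pi_q=(p-1)p^{-q-1}$, $q\ge0$. Using a fresh average for every factor, set

$$Z=\frac{\sqrt{\beta_J}}{\pi_J}\,\bar x_1\otimes\cdots\otimes\bar x_J,\qquad Z'=\frac{\gamma_{J'}}{\pi_{J'}}\prod_{i=1}^{J'}\langle\bar x_i',\bar x_i''\rangle,\qquad\tilde\Psi=Z'Z.$$

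Here $Z$ lies in the $J$th summand of $\mathcal H$, and empty products equal one. The expected number of calls is $3L/(p-1)$.

We have $\mathbb E\langle\bar x',\bar x''\rangle^2=\|\mathbb E\bar x\bar x^\top\|_F^2\le p^2$. Therefore

$$\mathbb EZ'^2\le c_\chi:=\frac p{p-1}\sum_q\gamma_q^2p^{3q}<\infty.$$

By independence, $\mathbb E\tilde\Psi=\Psi(x)$ and

$$\mathbb E[\tilde\Psi\otimes\tilde\Psi]\preceq M_t:=c_\chi\bigoplus_q\frac{\beta_q}{\pi_q}\Lambda^{\otimes q}.$$

Finally, $\nu(M_t)\le c_\chi\sum_q\beta_qp^q/\pi_q=c_\chi\,pQ(p^2)/(p-1)$. ∎

### B. Proof of Lemma 2

We split the iterate into its mean and its fluctuation, as is common for stochastic least squares (see, e.g., [13]). Let $\phi_t=\Psi(x_t)$ and

$$\zeta_t=g_t-(\langle w_t,\phi_t\rangle-y_t)\phi_t,\qquad a_t=1+\mathbb E\langle w_t,M_tw_t\rangle .$$

The two estimates are conditionally independent and satisfy (3). Hence the $\zeta_t$ are martingale differences, and

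$$\mathbb E[\zeta_t\otimes\zeta_t]\preceq\mathbb E[g_t\otimes g_t]\preceq2Na_tM_t.\tag{4}$$

Finiteness of the $a_t$ follows by induction from (6) below.

Put $B_t=(1-1/T)I-\eta\,\phi_t\otimes\phi_t$. The hypothesis implies $1/T\le\eta\le1/8$, so

$$0\preceq B_t^2\preceq B_t\preceq I-\eta\,\phi_t\otimes\phi_t.$$

The update is $w_{t+1}=B_tw_t+\eta y_t\phi_t-\eta\zeta_t$. Thus $w_t=\bar w_t+e_t$, where $\bar w_1=0$ and

$$\bar w_{t+1}=B_t\bar w_t+\eta y_t\phi_t,\qquad e_t=-\eta\sum_{s<t}P_{t,s}\zeta_s,\qquad P_{t,s}=B_{t-1}\cdots B_{s+1}.$$

The vectors $\bar w_t$ and the contractions $P_{t,s}$ are deterministic. With $\ell_t(w)=(\langle w,\phi_t\rangle-y_t)^2$, it follows that

$$\mathbb E\ell_t(w_t)=\ell_t(\bar w_t)+\mathbb E\langle e_t,\phi_t\rangle^2.$$

*The fluctuation.* Define $G_s=\eta\sum_{t=s+1}^TP_{t,s}^*(\phi_t\otimes\phi_t)P_{t,s}$. Then $\operatorname{tr}G_s\le\eta T=n$. Since $\eta\,\phi_t\otimes\phi_t\preceq I-B_t^2$, we also have

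$$G_s\preceq\sum_{t=s+1}^T\big(P_{t,s}^*P_{t,s}-P_{t+1,s}^*P_{t+1,s}\big)\preceq I.$$

Orthogonality of martingale differences, together with (2) and (4), gives

$$\sum_t\mathbb E\langle e_t,\phi_t\rangle^2=\eta\sum_s\operatorname{tr}\big(G_s\,\mathbb E[\zeta_s\otimes\zeta_s]\big)\le2\eta NU\sum_sa_s.\tag{5}$$

For any contraction $P$, we have $\operatorname{tr}(M_tPM_sP^*)\le\|M_t\|_F\|M_s\|_F\le V^2$. Using (4) again,

$$a_t\le1+V\|\bar w_t\|^2+2\eta^2NV^2\sum_{s<t}a_s.\tag{6}$$

Since $2\eta^2NV^2T\le1/4$, summing (6) yields $\sum_ta_t\le2T+2V\sum_t\|\bar w_t\|^2$. Substituting into (5) and using $8n^2NUV\le T$, we obtain

$$\sum_t\mathbb E\langle e_t,\phi_t\rangle^2\le\frac T{2n}+\frac1{2n}\sum_t\|\bar w_t\|^2.\tag{7}$$

*The mean.* The sequence $\bar w_t$ is gradient descent with step $\eta$ on the functions $F_t(w)=\frac12\ell_t(w)+\frac1{2n}\|w\|^2$. These are convex, nonnegative and 2-smooth, so $\|\nabla F_t\|^2\le4F_t$. Expanding $\|\bar w_{t+1}-u\|^2$ and summing over $t$ gives

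$$\sum_t\big(F_t(\bar w_t)-F_t(u)\big)\le\frac{\|u\|^2}{2\eta}+2\eta\sum_tF_t(\bar w_t).$$

Taking $u=0$ shows that $\sum_tF_t(\bar w_t)\le T$. For $\|u\|\le1$ we then get

$$\sum_t\ell_t(\bar w_t)+\frac1n\sum_t\|\bar w_t\|^2\le\sum_t\ell_t(u)+\frac{2T}n+4n.$$

Adding (7) and using $4n\le T/(2n)$ completes the proof. ∎

### C. Proof of Thm. 1

Let $C_0=4V_0\sqrt{c_0}$ and $n=\lfloor(n_*-1)/C_0\rfloor$. If $n=0$, then $n_*\le2C_0$, and predicting zero has regret at most $T\le2C_0T/n_*$.

Otherwise, run Algorithm 1 with $N=2c_0W_n$ and the estimates of Lemma 1. The expected number of calls per round is at most $(1+K_n(\Sigma)+\|\Sigma\|_F)/W_n\le m$. Moreover,

$$8n^2NV_0^2=C_0^2n^2W_n\le(n_*-1)^2W_{n_*-1}<T.$$

Lemma 2 bounds the regret by $3T/n\le9C_0T/n_*$.

For the second claim, use single copies as the estimates, so that $M_t=x_tx_t^\top+\Sigma$. The same argument applies with $N=1$, $V=2$, $U=2W_n$ and $C_0=6$. ∎

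### D. The Construction for Thm. 2

By rotation invariance, assume $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)$ with decreasing entries. We will choose three constants in the following order: a small $\varepsilon\le1/200$, a small $\alpha\le\varepsilon/100$, and a large integer $r_0$. Let $r=2\max\{n_*,r_0\}$. The assumption on $d$ ensures $r\le d$. Put

$$\lambda=\frac1{12r},\qquad\delta=\alpha\sqrt\lambda,\qquad N_0=\frac{mT}\varepsilon,\qquad K=K_r(\Sigma),\qquad H=\Big(\sum_{j>r}\sigma_j^4\Big)^{1/2}.$$

Since $\|\Sigma\|_F\le K+H$ and $T\le r^2W_r$,

$$mT\le4r^2\max\{m,\ K/\varepsilon,\ H\}.\tag{8}$$

We draw a matrix $A\in\mathbb R^{d\times r}$ and, independently, a vector $\theta\sim\mathcal N(0,\alpha^2\lambda^2\Delta)$ in $\mathbb R^r$. The matrix $\Delta$ is diagonal with trace one. The choices depend on which term attains the maximum in (8).

- *Case I, the maximum is $m$.* The columns of $A$ are the first $r$ coordinate vectors, and $\Delta=I/r$.
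- *Case II, the maximum is $K/\varepsilon$.* We use the same $A$, and $\Delta=\operatorname{diag}(\sigma_1^2,\dots,\sigma_r^2)/K$.
- *Case III, the maximum is $H$.* We take $\Delta=I/r$. The columns of $A$ are i.i.d. $\mathcal N(0,D)$, where $D$ is diagonal, with $D_j=\sigma_j^4/H^2$ for $j>r$ and $D_j=0$ otherwise.

In Case III, $\operatorname{tr}D=1$ and $\|D\|\le(K/r)^2/H^2\le\varepsilon^2/r^2$. Hence

$$\mathbb E\|A^\top A-I\|_F^2=r(r+1)\operatorname{tr}D^2\le2\varepsilon^2.$$

By Markov's inequality, in all three cases the event

$$\mathcal G=\big\{\|\theta\|\le\alpha\lambda/\varepsilon,\ \ \|A^\top A-I\|\le\sqrt\varepsilon\big\}$$

has probability at least $1-3\varepsilon$.

Let $\Gamma$ be diagonal, with its first $r/2$ entries equal to $\lambda$ and the rest equal to $2\lambda$. Then $\operatorname{tr}\Gamma=1/8$. Independently in each round, draw $h_t\sim\mathcal N(0,\Gamma)$ and a uniform sign $y_t$, and put $z_t=h_t+y_t\theta$.

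If $\|h_t\|\le1/2$, the example is $(Az_t,y_t)$. Otherwise it is $(0,0)$, and we call the round *void*. Since $\Gamma\preceq I/(6r)$, a chi-square tail bound shows that a round is void with probability at most $e^{-r/25}$. On $\mathcal G$, all instances have norm at most one. The oracle adds $\mathcal N(0,\Sigma)$ noise.

We define this process for all $(A,\theta)$, and extend $f_t$ by zero outside the unit ball.

**Lemma 3.** *Let $r_0$ be large enough, and suppose the learner never makes more than $N_0$ calls. Let $z\sim\mathcal N(0,\Gamma)$ be independent of the whole process. Then, for every $t$,*

$$\mathbb P\Big(\big|f_t(Az)-\langle z,\Gamma^{-1}\theta\rangle\big|\ge\frac\delta{100}\Big)\ge\frac1{20}.$$

### E. Proof of Lemma 3

*Cases I and II.* We give the learner more information, and show that the posterior of $\theta$ remains spread out.

In Case I we have $T\le4r^2$. Presenting $(Az_i,y_i)$ in void rounds as well changes any probability by at most $4r^2e^{-r/25}$. We do so, and reveal all $(z_i,y_i)$ with $i<t$. The information on $\theta$ consists of fewer than $T$ independent observations $y_iz_i\sim\mathcal N(\theta,\Gamma)$. In each coordinate, the ratio of data precision to prior precision is at most $T\alpha^2\lambda/r\le1$.

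In Case II, reveal all $(h_i,y_i)$. A call in a void round is pure noise. Any other call is equivalent to an observation from $\mathcal N(A\theta,\Sigma)$. We give the learner $\lfloor N_0\rfloor$ such observations, from which all its calls can be simulated. In each coordinate with $\sigma_j>0$, the precision ratio is at most

$$\frac{N_0\alpha^2\lambda^2}K\le\frac{4r^2\alpha^2\lambda^2}{\varepsilon^2}\le1.$$

In both cases the posterior is Gaussian, with independent coordinates whose variances are at least half the prior ones. Given the data and $z$, the target $\langle z,\Gamma^{-1}\theta\rangle$ is therefore Gaussian with variance at least

$$\frac{\delta^2}4Y,\qquad\text{where } Y=\sum_j\Delta_jz_j^2/\Gamma_j .$$

Since $\mathbb EY=1$ and $\mathbb EY^2\le3$, the Paley–Zygmund inequality gives $\mathbb P(Y\ge1/4)\ge3/16$. On that event, any guess misses the target by at least $\delta/8$ with probability at least $1/2$. The claim follows because $3/32-4r^2e^{-r/25}\ge1/20$ for large $r$.

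*Case III, Step 1: choosing a direction.* Write $z=z'+z''$ according to the two eigenspaces of $\Gamma$, and set

$$v=\frac{\|z''\|^2z'-\|z'\|^2z''}{\|z'\|\,\|z''\|\,\|z\|}.$$

Then

$$\|v\|=1,\qquad\langle v,z\rangle=0,\qquad\langle v,\Gamma^{-1}z\rangle=\frac{\|z'\|\,\|z''\|}{2\lambda\|z\|}.$$

As $r\to\infty$, $\|z'\|^2\to1/24$ and $\|z''\|^2\to1/12$ in probability. So for large $r$, $\langle v,\Gamma^{-1}z\rangle\ge1/(20\lambda)$ with probability at least $0.95$. The law of $v$ is invariant under orthogonal maps of each eigenspace, which implies $\mathbb E[vv^\top]\preceq(2/r)I$.

Write $\theta=\theta^\perp+\xi\omega v$, with $\theta^\perp\perp v$, $\omega\ge0$ and $\xi=\pm1$. Let $\tau=\alpha\lambda/\sqrt r$. Then $\omega/\tau$ is the absolute value of a standard Gaussian. Hence the event

$$\mathcal E=\Big\{\langle v,\Gamma^{-1}z\rangle\ge\frac1{20\lambda},\quad\frac\tau{10}\le\omega\le3\tau\Big\}$$

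has probability at least $0.85$. The target equals

$$\langle z,\Gamma^{-1}\theta^\perp\rangle+\xi\,\omega\langle v,\Gamma^{-1}z\rangle,\tag{9}$$

and on $\mathcal E$ the coefficient of $\xi$ is at least $\alpha/(200\sqrt r)\ge\delta/100$.

*Step 2: reduction to one hidden vector.* Condition on $z$, $\theta^\perp$, $\omega$, $A(I-vv^\top)$, all $(h_i,y_i)$, and the learner's internal randomness. Then $a=Av\sim\mathcal N(0,D)$ and the uniform sign $\xi$ are independent. The test instance $Az$ is determined by the conditioning, since $z\perp v$. After known terms are subtracted, a call in a nonvoid round $i$ returns

$$(b+\xi b')a+\mathcal N(0,\Sigma),\qquad b=\langle h_i,v\rangle,\quad b'=y_i\omega.\tag{10}$$

Consider the sum of $b^2$ over all such calls. Before conditioning, $v$ is independent of the learner's run, so this sum has expectation at most $N_0\cdot\frac14\cdot\frac2r$. Stop the learner just before the sum would exceed $10N_0/r$, and let it output zero from then on. This changes its behavior with probability at most $0.05$.

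*Step 3: removing adaptivity.* Given $(a,\xi)$, take two independent Brownian motions with covariance $\Sigma$ per unit time and drifts $a$ and $\xi a$. To answer a call, read their next increments, over durations $2b^2$ and $2b'^2$ respectively. Divide these by $2b$ and $2b'$, which are nonzero almost surely, and add them. By the strong Markov property, the answer has exactly the conditional law (10).

On $\mathcal E$, the simulation uses the two paths only up to the times

$$t_1=20N_0/r,\qquad t_2=18N_0\tau^2.$$

Given the values at these times, the paths are Brownian bridges whose laws do not depend on $(a,\xi)$. So it suffices to bound the information on $\xi$ in the two endpoints.

Given $\xi$, the coordinates of the endpoints are independent, and those with $j\le r$ do not depend on $\xi$. For $j>r$, let $\mu_j=D_j/\sigma_j^2=\sigma_j^2/H^2$. After rescaling, the $j$th coordinates of the two endpoints form a centered Gaussian pair with covariance

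$$\begin{pmatrix}1+t_1\mu_j&\xi\sqrt{t_1t_2}\,\mu_j\\ \xi\sqrt{t_1t_2}\,\mu_j&1+t_2\mu_j\end{pmatrix}.$$

The Kullback–Leibler divergence between the two signs is $2t_1t_2\mu_j^2/(1+(t_1+t_2)\mu_j)$. Now $\sum_j\mu_j^2=H^{-2}$, and $N_0\le4r^2H/\varepsilon$ by (8). The total divergence is thus at most

$$\frac{2t_1t_2}{H^2}=\frac{5\alpha^2N_0^2}{r^4H^2}\le\frac{80\alpha^2}{\varepsilon^2}\le0.008.$$

By Pinsker's inequality, on $\mathcal E$ every guess of $\xi$ fails with conditional probability at least $0.45$. By (9), a prediction with error below $\delta/100$ identifies $\xi$. So the probability in the lemma is at least $0.85\cdot0.45-0.05>1/20$. ∎

### F. Proof of Thm. 2

Clipping $f_t$ to $[-1,1]$ does not increase the loss, so assume $|f_t|\le1$. Let

$$S_t=\langle z_t,\Gamma^{-1}\theta\rangle,\qquad\kappa=\langle\theta,\Gamma^{-1}\theta\rangle.$$

We have $\mathbb E\kappa\le\delta^2$, and $\kappa\le\lambda$ on $\mathcal G$. Given $(A,\theta)$ and the past, Bayes' rule gives $\mathbb E[y_t\mid z_t]=\tanh S_t$. Also, $z_t$ has density $e^{-\kappa/2}\cosh S_t$ relative to $\mathcal N(0,\Gamma)$, which is at least $1/2$ on $\mathcal G$.

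*The learner.* On $\mathcal G$ the examples are admissible. So the probability that $\mathcal G$ holds and the learner makes more than $N_0$ calls is at most $\varepsilon$. Apply Lemma 3 to the learner stopped before it exceeds $N_0$ calls, and use the density bound. For the original learner this gives

$$\mathbb P\Big(\mathcal G,\ |f_t(Az_t)-S_t|\ge\frac\delta{100}\Big)\ge\frac12\Big(\frac1{20}-4\varepsilon\Big)\ge\frac1{100}.$$

Hence

$$\mathbb E\big[1_{\mathcal G}(f_t(Az_t)-S_t)^2\big]\ge10^{-6}\delta^2.\tag{11}$$

*The comparator.* Let $\psi=\sqrt{\beta_1}\,\chi$ on $[0,1]$, extended by the value $\psi(1)$ to a Lipschitz function on $[0,\infty)$. On $\mathcal G$, place the vector

$$u=A(A^\top A)^{-1}\Gamma^{-1}\theta/\psi(1/8)$$

in the degree-one summand of $\mathcal H$. Its norm is at most $C\alpha/\varepsilon$, which is at most one for small $\alpha$. Its predictor $f^\circ(x)=\psi(\|x\|^2)\langle u,x\rangle$ satisfies $f^\circ(0)=0$ and

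$$|f^\circ(Az_t)-S_t|\le C|S_t|\,\Big|\|Az_t\|^2-\tfrac18\Big|\le C|S_t|\Big(\sqrt\varepsilon\,\|z_t\|^2+\Big|\|z_t\|^2-\tfrac18\Big|\Big).$$

Condition on $(A,\theta)\in\mathcal G$. Given $y_t$, the variable $S_t$ is $\mathcal N(y_t\kappa,\kappa)$, so $\mathbb ES_t^4\le C\kappa^2$ and $\mathbb ES_t^6\le C\kappa^3$. The variable $\|h_t\|^2-1/8$ is a sum of $r$ independent centered chi-square terms of scale $1/r$. Since $\|\theta\|\le\lambda$, it follows that $\mathbb E(\|z_t\|^2-1/8)^4\le C/r^2$. Applying Cauchy–Schwarz and then averaging over $(A,\theta)$, we get

$$\mathbb E\Big[1_{\mathcal G}\big(2(f^\circ(Az_t)-S_t)^2+S_t^6\big)\Big]\le C\delta^2(\varepsilon+1/r).\tag{12}$$

*The regret.* Abbreviate $f=f_t(Az_t)$, $f^\circ=f^\circ(Az_t)$ and $S=S_t$. In a nonvoid round, the regret against $u$ is $(f-y_t)^2-(f^\circ-y_t)^2$. In a void round this expression is at most $4$, while the actual regret is nonnegative. The conditional mean of the expression given $z_t$, $(A,\theta)$ and the past is

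$$(f-\tanh S)^2-(f^\circ-\tanh S)^2\ge\tfrac12(f-S)^2-2(f^\circ-S)^2-S^6,$$

where we used $|S-\tanh S|\le|S|^3/3$. By (11) and (12), the expected regret of round $t$ on the event $\mathcal G$ is at least

$$\delta^2\Big(\tfrac12 10^{-6}-C(\varepsilon+1/r)\Big)-4e^{-r/25}.$$

Here $C$ does not depend on $\varepsilon$, $\alpha$ or $r$, and $\delta^2=\alpha^2/(12r)$. Choosing $\varepsilon$, then $\alpha$, then $r_0$ makes this at least $c/r$. Summing over $t$, some admissible sequence has regret at least $cT/r\ge cT/(2r_0n_*)$. ∎

### G. Proof of Thm. 3

Assume $\Sigma\ne0$ is diagonal. For a small constant $c_1$, set

$$\rho=\frac{c_1}B\min\Big\{1,\sqrt{\frac{\operatorname{tr}\Sigma}{mT}}\Big\},\qquad\theta_j=\frac{\xi_j\rho\,\sigma_j}{\sqrt{\operatorname{tr}\Sigma}},$$

where the $\xi_j$ are independent uniform signs. Then $\|\theta\|=\rho$. Let the labels be independent uniform signs, and let $x_t=y_t\theta$.

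Flipping $\xi_j$ changes the law of one call by divergence at most $2\rho^2/\operatorname{tr}\Sigma$. By the chain rule, it changes the law of the learner's history $\mathcal F_t$ before round $t$ by at most $2\rho^2mT/\operatorname{tr}\Sigma\le2c_1^2/B^2$. By convexity of the divergence, the mutual information between $\xi_j$ and $\mathcal F_t$ is at most half of this. Pinsker's inequality then gives $\mathbb E(\mathbb E[\xi_j\mid\mathcal F_t])^2\le2c_1^2/B^2$.

Writing $w_t^{(1)}$ for the degree-one part of $w_t$, we obtain

$$\mathbb E\langle w_t^{(1)},\theta\rangle\le B\,\mathbb E\big\|\mathbb E[\theta\mid\mathcal F_t]\big\|\le2c_1\rho.$$

Even degrees contribute nothing to $\mathbb E[y_tf_t(y_t\theta)]$. Degrees three and above contribute at most $CB\rho^3\le Cc_1^2\rho$. With $\psi=\sqrt{\beta_1}\chi$, the learner's expected loss in each round is therefore at least

$$1-4c_1\psi(\rho^2)\rho-Cc_1^2\rho.$$

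The comparator $\theta/\rho$, placed in degree one, has loss $(1-\psi(\rho^2)\rho)^2\le1-\psi(\rho^2)\rho$. Since $\psi$ is bounded away from zero on $[0,1]$, a small enough $c_1$ gives regret at least $c\rho T$. ∎
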